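# Weight-Balancing Flows Find Globally Optimal Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Saul (2023) paired each regularizer of a feedforward ReLU network with its own learning dynamics, a *weight-balancing flow*, and gave conditions under which this flow lowers the regularized loss. This paper determines how low it goes when the regularizer is the path norm. We train a sum of $M$ fully connected ReLU networks, each with $D\ge2$ hidden layers, from a Gaussian initialization. For every finite data set, if these networks are wide and numerous enough, then every trajectory converges to a *global* minimizer of the regularized loss over all ReLU networks of that depth, of any width. The excess loss is $O(1/t)$, uniformly in $M$. The result requires no noise, no smoothing of the ReLU, no separation of time scales, and no assumption that the dynamics converge. It does require depth: with one hidden layer, the same flow can fail on three examples however large $M$ is. The proof combines a bound on the length of trajectories, independent of $M$, with a mechanism special to deep networks. A random deep network contains dormant subnetworks that are shielded from gradients and released at arbitrarily late times. We do not obtain an explicit bound on $M$.

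## 1 Introduction

A regularizer specifies which network we would like to find, but it does not ensure that training will find it. For deep ReLU networks the gap between the two is wide. Large networks can be trained to zero error near their initialization (Allen-Zhu et al., 2019), but there they behave like kernel machines and need not have small norm. Far from the initialization, the typical guarantee is convergence to a stationary point (Lyu & Li, 2020), and such points need not be even locally optimal (Vardi et al., 2022).

Saul (2023) proposed that the dynamics be chosen to suit the regularizer. For a loss $\mathcal L=\mathcal E+\lambda\mathcal R$ with error $\mathcal E$ and regularizer $\mathcal R$, he derived the flow

$$\frac{d}{dt}\left(W_{ij}\frac{\partial\mathcal R}{\partial W_{ij}}\right)=-W_{ij}\frac{\partial\mathcal L}{\partial W_{ij}}. \tag{1}$$

He showed that it keeps the weights balanced at each hidden unit and, under a convexity condition, decreases $\mathcal L$. Many other dynamics also decrease $\mathcal L$. A stronger test of the pairing is whether it can solve the optimization problem that the regularizer poses.

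### 1.1 Choosing the pair

To escape a poor solution, a network must be able to grow a useful subnetwork from a very small size. Consider the $\ell_{p,q}$-norm regularizers studied by Saul. If a small, balanced subnetwork with $D$ hidden layers contributes $s$ to the regularizer, then it contributes on the order of $s^{1/p+D/q}$ to the output. For weight decay and $D\geq2$, this exponent exceeds one, so the cost of a small subnetwork outweighs its benefit.

Cost and benefit have the same order when $p=q=D+1$. They have the same order *at every depth* when $p=1$ and $q=\infty$. The latter case is the max-norm, which is equivalent, after rescaling the hidden units, to the path norm (Neyshabur et al., 2015b). We therefore study eq. (1) with the path norm as the regularizer.

### 1.2 From descent to optimality

Our main result, Theorem 2.3, is that this flow converges to an exact global minimizer in large but finite ReLU networks with at least two hidden layers. Our second result, Theorem 3.1, is that this is false with one hidden layer.

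The difference has a simple explanation. The early phase of training can remove every unit of a shallow network from an activation pattern that is needed later. In a deep network, one unit can inhibit another on all examples, so that no gradient reaches the subnetwork beneath it. The inhibiting unit can in turn be driven to zero, like a clock running down. When it switches off, the protected subnetwork enters training almost unchanged. We do not build these devices into the network. We prove that a random initialization already contains them.

Section 2 defines the flow and proves the main theorem. Section 3 treats shallow networks, full connectivity, and finite step sizes. Section 4 discusses limitations.

## 2 Global convergence

Section 2.1 introduces coordinates adapted to the path norm, and section 2.2 states the main theorem. Section 2.3 derives basic properties of the flow, section 2.4 compares the theorem with earlier results, and section 2.5 gives the proof.

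### 2.1 Preliminaries

Fix inputs $\mathbf x_1,\dots,\mathbf x_m\in[-1,1]^d$ whose first two coordinates equal one. The flow preserves the signs of weights, and supplying the constant twice allows a first-layer bias to change sign. (For $D\ge3$, our proof needs only one constant.) There are no other biases.

A *network* has $D$ hidden layers with activation $\sigma(z)=\max(z,0)$ and one linear output unit $o$. Edges join consecutive layers. We delete edges of weight zero and edges that lie on no path from an input to the output. The *width* is the largest number of units in a hidden layer. We write $z_i$ and $h_i=\sigma(z_i)$ for the preactivation and activation of hidden unit $i$, and $\mathbf f\in\mathbb R^m$ for the vector of outputs on the examples.

Each input–output path $\pi$ has *mass* $\mu_\pi=\prod_{e\in\pi}|W_e|$. The regularizer and loss are

$$\mathcal R=\sum_\pi\mu_\pi,\qquad \mathcal L=\mathcal E(\mathbf f)+\lambda\mathcal R. \tag{2}$$

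Here $\lambda>0$, and $\mathcal E:\mathbb R^m\to[0,\infty)$ is convex and real analytic. The squared and logistic errors are examples.

The quantity differentiated in eq. (1) is the *load* of an edge,

$$V_e=W_e\frac{\partial\mathcal R}{\partial W_e}=\sum_{\pi\ni e}\mu_\pi .$$

Loads are invariant under rescaling of hidden units. They are also *balanced*: at each hidden unit, $\sum_jV_{ij}=\sum_kV_{ki}$. Rescaling layer by layer, we can give the incoming weights of every hidden unit an $\ell_1$-norm of one. In this gauge, which we use throughout,

$$|W_{ij}|=\frac{V_{ij}}{\sum_kV_{ik}}\quad(i\text{ hidden}),\qquad |W_{oj}|=V_{oj}. \tag{3}$$

Conversely, if $\mathbf V$ is positive and balanced, then induction from the output shows that the weights in eq. (3) have loads $\mathbf V$. A network is thus specified by its signs and loads. In this gauge $|h_i|\le1$ and $\|\mathbf f\|_\infty\le\mathcal R=\sum_jV_{oj}$. Multiplying $\mathbf V$ by a positive constant multiplies $\mathbf f$ and $\mathcal R$ by that constant.

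We handle the kink of the ReLU by allowing every choice of derivative. On the $k$th example, give unit $i$ the gate $g_i=1$ if $z_i>0$, the gate $g_i=0$ if $z_i<0$, and either value if $z_i=0$. For a path $\pi$ starting at input $j$, put

$$A_{\pi k}=x_{kj}\prod_{e\in\pi}\operatorname{sign}(W_e)\prod_{i\in\pi}g_i .$$

A matrix $\mathbf A$ is *admissible* if each of its columns is a convex combination of columns of this form. Then $|A_{\pi k}|\le1$, and $\sum_{\pi\ni e}\mu_\pi A_{\pi k}$ is the value of $W_e\,\partial f_k/\partial W_e$ computed by backpropagation. For the edge $j\to i$, this value vanishes if $h_j=0$, or if $i$ is hidden and $z_i<0$.

**Lemma 2.1 (Chain rule).** *For every admissible $\mathbf A$, we have $f_k=\sum_\pi\mu_\pi A_{\pi k}$. Along any locally Lipschitz curve of positive balanced loads, at almost every time, $\dot f_k=\sum_\pi\dot\mu_\pi A_{\pi k}$ for every admissible $\mathbf A$.*

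*Proof.* Every allowed choice of gates satisfies $h_i=g_iz_i$. Both $\dot z_i$ and $\dot h_i$ vanish almost everywhere on the set of times where $z_i=0$, so also $\dot h_i=g_i\dot z_i$ almost everywhere. Expand these identities through the layers and take convex combinations. □

A *sum* of networks shares their inputs and output but none of their hidden units. We call the summands *branches*. Let $\mathcal L^*(n)$ be the infimum of $\mathcal L$ over finite sums of networks of width at most $n$. Let $\mathcal L^*$ be its infimum over all networks with $D$ hidden layers.

**Proposition 2.2 (Finite width suffices).** *If $n\ge(m+1)^{D-1}$, then $\mathcal L^*(n)=\mathcal L^*$.*

*Proof.* Give each unit of the last hidden layer its own copy of the earlier layers. This expresses the network as a sum without changing $\mathbf f$ or $\mathcal R$. The preactivations of a unit form a convex combination, in $\mathbb R^m$, of the signed activations of its parents. By Carathéodory's theorem, $m+1$ parents suffice. Apply this reduction in each branch, from the last hidden layer to the first. □

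### 2.2 The flow

Let $\mathbf r=-\nabla\mathcal E(\mathbf f)$ denote the *residual*. In terms of loads, eq. (1) becomes

$$\boxed{\ \dot V_e=\sum_{\pi\ni e}\mu_\pi\,(a_\pi-\lambda),\qquad a_\pi=\sum_kA_{\pi k}r_k.\ } \tag{4}$$

A *solution* is a locally Lipschitz curve of positive balanced loads, with fixed signs, that satisfies eq. (4) at almost every time for some admissible $\mathbf A$. Solutions need not be unique, and our results apply to all of them.

To initialize, draw an infinite sequence of independent, identically distributed, fully connected networks with $n$ units in each hidden layer. Their weights are independent centered Gaussians with positive variances. Take the sum of the first $M$, and multiply its output weights by $\alpha/M$, where $\alpha>0$ is arbitrary.

**Theorem 2.3 (Global convergence).** *Let $D\ge2$ and $n\ge4$. There is a deterministic constant $C$, independent of $M$, with the following property. Almost surely, for all sufficiently large $M$, the loads of every solution converge, and*

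$$\mathcal L(t)\le\mathcal L^*(n-3)+\frac Ct\qquad\text{for all }t>0. \tag{5}$$

*In particular, if $n\ge(m+1)^{D-1}+3$, then the limit minimizes $\mathcal L$ over all ReLU networks with $D$ hidden layers.*

For example, take the squared error, and suppose that some network of depth $D$ interpolates the data with path norm $\mathcal R_0$. Then the global minimizer found by the flow has path norm at most $\mathcal R_0$ and error at most $\lambda\mathcal R_0$.

### 2.3 Analysis of the dynamics

Branches interact only through the residual. It is therefore useful to consider eq. (4) with $\mathbf r(t)$ replaced by an arbitrary bounded Lipschitz function. We then say that the trajectory is *driven by* $\mathbf r$. Its *efficiency* is

$$c(t)=\langle\mathbf r(t),\mathbf f(t)\rangle/\mathcal R(t).$$

Call a function of paths *additive* if it has the form $\zeta_\pi=\sum_{e\in\pi}\zeta_e$. Constants are additive, since each path has exactly one output edge. Given a network, a residual and an admissible $\mathbf A$, let $\xi$ be the orthogonal projection of $a-\lambda$ onto the additive functions in $L^2(\mu)$. Thus

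$$\sum_\pi\mu_\pi\zeta_\pi\xi_\pi=\sum_\pi\mu_\pi\zeta_\pi(a_\pi-\lambda)\qquad\text{for all additive }\zeta. \tag{6}$$

We call $\mathcal G=\sum_\pi\mu_\pi\xi_\pi^2$ the *dissipation*.

**Lemma 2.4 (Descent and efficiency).** *Along a driven trajectory, at almost every time, $\dot\mu_\pi=\mu_\pi\xi_\pi$ and*

1. $|\dot V_e|\le(\|\mathbf r\|_1+\lambda)V_e$ *and* $\dot{\mathcal R}=(c-\lambda)\mathcal R$;
2. $\dot c\ge-\|\dot{\mathbf r}\|_1$;
3. $\|\dot{\mathbf f}\|_\infty\le\sqrt{\mathcal R\mathcal G}$ *and* $\mathcal G\le(\|\mathbf r\|_1+\lambda)^2\mathcal R$.

*Along a solution, $\dot{\mathcal L}=-\mathcal G$.*

*Proof.* The function $\dot\mu_\pi/\mu_\pi$ is additive. By eq. (4), it satisfies the equations (6) that characterize $\xi$, so it equals $\xi$. Taking $\zeta=1$ and $\zeta=\xi$ in eq. (6), and using Lemma 2.1, gives

$$\dot{\mathcal R}=\langle\mathbf r,\mathbf f\rangle-\lambda\mathcal R,\qquad \mathcal G=\langle\mathbf r,\dot{\mathbf f}\rangle-\lambda\dot{\mathcal R}.$$

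Together with $|a_\pi|\le\|\mathbf r\|_1$, these prove (1) and the last claim. They also give

$$\dot c=\frac{\langle\dot{\mathbf r},\mathbf f\rangle}{\mathcal R}+\left[\frac{\mathcal G}{\mathcal R}-\frac{\dot{\mathcal R}^2}{\mathcal R^2}\right].$$

The bracket is the variance of $\xi$ under the probability distribution $\mu/\mathcal R$, which proves (2). Claim (3) follows from Cauchy–Schwarz and the fact that projections do not increase norms. □

Claim (2) is a form of Fisher's fundamental theorem of natural selection: a branch loses efficiency only to the extent that the residual changes.

The velocities allowed by eq. (4) are balanced, and they form a compact convex set that is upper semicontinuous in $\mathbf V$. Hence solutions exist locally (Aubin & Cellina, 1984). Descent bounds $\mathcal R$, $\mathbf f$ and $\mathbf r$, and claim (1) keeps the loads positive. Solutions therefore exist for all time.

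### 2.4 Relation to previous work

The closest earlier result is that of Chizat & Bach (2018) for shallow networks in the limit of infinitely many units. Under smoothness conditions, they showed that *if* the limiting flow converges, then its limit is globally optimal. We borrow their final step, in which a population of sufficiently useful particles would grow without bound. Their later result on margins (Chizat & Bach, 2020) and the multilayer theory of Nguyen & Pham (2023) also assume convergence.

Unconditional guarantees have been obtained by adding diffusion (Mei et al., 2018) or by continually injecting random units (Wei et al., 2019). Chizat (2022) obtained one for smooth, nondegenerate problems by making features move much more slowly than their coefficients. The dormant subnetworks in our proof play the role of the injected units of Wei et al., but they arise within a deterministic flow.

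For ReLU units on finite data, these modifications address a real obstruction. Boursier & Flammarion (2025) showed that gradient flow in arbitrarily wide shallow networks can converge to spurious stationary points. To our knowledge, Theorem 2.3 is the first to show that a deterministic flow, training all layers of a deep ReLU network from a random initialization, attains the global minimum of a norm-regularized loss on arbitrary data.

### 2.5 Proof of convergence

We need three lemmas. The first shows that the residual hardly moves once the loss has nearly stopped falling, however many branches there are. The second shows that small weights can be ignored over bounded times. The third constructs the dormant subnetworks.

The first lemma uses standard facts about the o-minimal structure $\mathbb R_{\rm an}$ (van den Dries & Miller, 1996):

- Sets described by first-order formulas in polynomials and in analytic functions restricted to compact cubes are *definable*.
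- A definable family of nonempty sets has a definable selection.
- The domain of a definable function of one variable splits into finitely many points and intervals on which the function is $C^1$ and monotone. In a definable family, the number of pieces is uniformly bounded.

**Lemma 2.5 (Uniform length).** *Fix $n$ and $\Lambda$. Consider solutions with $\mathcal L(0)\le\Lambda$ on sums of any number of fully connected branches of width $n$.*

1. *There is a finite nondecreasing function $\omega$, with $\omega(0+)=0$, such that all these solutions satisfy*
$$\int_{t_1}^{t_2}\sqrt{\mathcal G}\,dt\le\omega\big(\mathcal L(t_1)-\mathcal L(t_2)\big).$$
2. *For each $\ell_0<\Lambda$, there are $\varepsilon,\theta>0$ such that all these solutions satisfy $\mathcal G\ge\theta(\mathcal L-\ell_0)^2$ whenever $\ell_0<\mathcal L\le\ell_0+\varepsilon$.*

*Proof.* A *state* consists of such a sum, with $\mathcal L\le\Lambda$, and an admissible $\mathbf A$. Let $\delta(\ell)$ be the infimum of $\sqrt{\mathcal G}$ over states with $\mathcal L=\ell$, with $\delta(\ell)=\infty$ if there are none. We claim that

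$$\int_0^\Lambda\frac{d\ell}{\delta(\ell)}<\infty. \tag{7}$$

First we bound the number of branches. Distinct branches share no edges, so the projection in eq. (6) acts on each separately. At a fixed residual, the vector $(\mathbf f,\mathcal R,\mathcal G)\in\mathbb R^{m+2}$ is therefore a sum over branches. Multiplying the loads of a branch by a constant multiplies its contribution by that constant. By Carathéodory's theorem for cones, at most $m+2$ rescaled branches give the same vector. They give the same $\mathbf f$, and hence the same residual. After splitting a branch into copies if necessary, we may define $\delta$ using states with exactly $m+2$ branches.

These states have $\|\mathbf f\|_\infty\le\mathcal R\le\Lambda/\lambda$. They form a definable set, on which $\mathcal L$ and $\mathcal G$ are definable. Thus $\delta$ is definable. For each $\eta>0$ and each attained value $\ell$, select, definably in $(\eta,\ell)$, a state with $\mathcal L=\ell$ and $\sqrt{\mathcal G}\le\delta(\ell)+\eta$.

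For fixed $\eta$, the attained values split into at most $J$ points and intervals, where $J$ does not depend on $\eta$. On each interval the signs are constant, the loads are $C^1$, and every $\sqrt{\mu_\pi}$ is monotone. Let primes denote derivatives in $\ell$. Since $\mu'/\mu$ is additive, Lemma 2.1 and eq. (6) give, almost everywhere,

$$1=\mathcal L'=-\sum_\pi\mu_\pi'(a_\pi-\lambda)=-\sum_\pi\mu'_\pi\xi_\pi\le2\sqrt{\mathcal G}\,\sum_\pi\big|(\sqrt{\mu_\pi})'\big|.$$

Hence $\int d\ell/(\delta+\eta)$ is at most $2J\sqrt{\Lambda/\lambda}$ times the number of paths in $m+2$ branches. Letting $\eta\to0$ proves eq. (7).

Along a solution, $\sqrt{\mathcal G}\le-\dot{\mathcal L}/\delta(\mathcal L)$ wherever $\mathcal G>0$. Changing variables bounds the integral in (1) by the integral of $1/\delta$ over $[\mathcal L(t_2),\mathcal L(t_1)]$. Claim (1) follows from eq. (7) and absolute continuity of the integral.

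For (2), take a short interval to the right of $\ell_0$ on which $\delta$ is either infinite or monotone. By eq. (7), $\delta$ is positive in its interior. If $\delta$ is nondecreasing, then $(\ell-\ell_0)/\delta(\ell)\le\int_0^\Lambda 1/\delta$. Otherwise $\delta$ is bounded away from zero on a shorter interval. Either case gives the claim. □

**Lemma 2.6 (Closure).** *Consider trajectories $\mathbf V^j$ on a common graph, driven by functions $\mathbf r^j$ that converge uniformly on $[0,T]$ to a Lipschitz function $\mathbf r$. Suppose that their signed initial loads converge to those of a network on a subgraph $H$, and to zero elsewhere. Then a subsequence converges uniformly to a trajectory on $H$ driven by $\mathbf r$. The outputs and path norms converge as well.*

*Proof.* By Lemma 2.4(1), the loads outside $H$ tend uniformly to zero. Those on $H$ are uniformly Lipschitz and bounded away from zero. Pass to a uniformly convergent subsequence. Activations are bounded by one, so eq. (3) and induction over layers show that the preactivations in $H$ converge, and so do the outputs.

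The masses of paths in $H$ converge, and all other masses vanish in the limit. Nonzero limiting preactivations have the same signs for large $j$. Hence, at each fixed time, admissible matrices for $\mathbf V^j$ eventually restrict to admissible matrices for the limit. At almost every time, the distance from $\dot{\mathbf V}^j$ to the compact convex set of velocities allowed at the limit therefore tends to zero. The derivatives converge weakly in $L^2$, and Mazur's lemma places their limit in this set almost everywhere. □

The first paragraph of this proof also shows that $\mathbf f$ extends continuously to nonnegative balanced loads. We now come to the step that uses depth. Variations of residuals are measured in the $\ell_1$-norm.

**Lemma 2.7 (Delayed release).** *Let $D\ge2$ and $\gamma>0$. Let $\mathbf r$ be Lipschitz, with $\|\mathbf r\|_1\le B$, with total variation at most $\gamma$ on $[T_0,\infty)$, and with limit $\mathbf r^*$. Suppose that some network of width at most $n-3$, with a single unit in its last hidden layer, satisfies $\langle\mathbf r^*,\mathbf f\rangle\ge(\lambda+7\gamma)\mathcal R$.*

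*Then there are a network of width at most $n$ and a time $T\ge T_0$ such that every trajectory driven by $\mathbf r$ from this network has $c(T)\ge\lambda+3\gamma$.*

*Proof.* Call the given network the *payload*. Multiplying all loads by $e^{\lambda t}$ removes the term $-\lambda$ from eq. (4) and does not change efficiencies. We make this substitution, so that $|\dot V_e|\le BV_e$.

*Construction.* Order the distinct inputs by a linear functional that separates them. Since $\langle\mathbf r^*,\mathbf f\rangle\ne0$, the entries of $\mathbf r^*$ have a nonzero sum over some initial segment $S$. Using the constant coordinate, choose $\mathbf w$ with $\|\mathbf w\|_1=1$, and $\beta>0$, such that $\mathbf w\cdot\mathbf x_k<0$ on $S$ and $\mathbf w\cdot\mathbf x_k\ge\beta$ off $S$. After increasing $T_0$, there are a sign $s$ and a constant $\kappa>0$ such that

$$b(t):=s\sum_{k\in S}r_k(t)\le-\kappa\qquad(t\ge T_0).$$

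Add the following parts to the payload, using at most three new units per layer.

- The *clock* is a unit in layer $D-1$. Its two parents have constant activation one: they are the constant inputs, relayed through chains of units if $D>2$. Their edges have signs $\pm$ and loads $V_\pm$. The clock's activation is $u=\sigma(\tanh\tau)$ on every example, where $\tau=\frac12\log(V_+/V_-)$.
- The *mask* computes $\phi(\mathbf x)=\sigma(\mathbf w\cdot\mathbf x)$ in the first layer and relays it to layer $D-1$. Its weights depend only on the ratios of its loads.
- The *driver* is a unit in layer $D$ with output sign $s$. It has a positive edge of load $Z$ from the clock and a negative edge of load $Y$ from the mask.
- A negative edge of load $I$ runs from the clock to the last unit of the payload.

The resulting network computes

$$s_0\,\sigma\big(F(\mathbf x)-Iu\big)+s\,\sigma\big(Zu-Y\phi(\mathbf x)\big). \tag{8}$$

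Here $s_0\sigma(F)$ is the output of the payload alone. If $N$ is the total load entering its last unit from within the payload, then $|F|\le N$. The path norm of the whole network is $N+I+Z+Y$.

*Initial loads.* Set $\tau(0)=BT_0+1$ and $T_1=T_0+2(2BT_0+1)/\kappa$. By continuity, choose $0<\eta<\tanh 1$ so small that changing the payload's loads by factors within $\exp(\pm2B\operatorname{artanh}(\eta)/\kappa)$ lowers its efficiency at $\mathbf r^*$ by at most $\gamma$. Then choose $I$, $Z$ and $Y$, in that order, so large that

$$N<\eta I,\qquad 4BI<\kappa Z,\qquad Z<\beta Y \tag{9}$$

throughout $[0,T_1]$. This is possible because no load changes by more than a factor $e^{BT_1}$ on that interval. Balance determines the remaining loads. In particular, $V_++V_-=Z+I$.

*The clock runs down.* While $Z<\beta Y$, the driver is strictly inactive off $S$, and the first unit of the mask is strictly inactive on $S$. Every path through the mask then has $a_\pi=0$, so $Y$ and $\phi$ stay fixed. If also $\tau>0$, then the driver is strictly active on $S$, and the two paths through the clock and the driver have $a_\pi=\pm b$. The two paths through the clock and the payload have $|a_\pi|\le B$. Therefore

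$$\dot\tau\le\frac{Zb+IB}{Z+I}\le b+\frac{2BI}{Z}\le-\frac\kappa2 \tag{10}$$

whenever $t\ge T_0$, $\tau>0$, and the last two inequalities in eq. (9) hold. Since $|\dot\tau|\le B$, we have $1\le\tau\le2BT_0+1$ on $[0,T_0]$. Thus $\tau$ first reaches zero at some time $t_1\in(T_0,T_1]$.

*The clock stays off.* While $u=0$, the loads $Z$ and $I$ are constant, as is $Y$. Suppose that $t_2=\inf\{t>t_1:\tau(t)>0\}$ is finite. Then the last two strict inequalities in eq. (9) hold at $t_2$ and shortly afterward. On that interval, eq. (10) makes $\max(\tau,0)$ nonincreasing, which is a contradiction. So $u=0$ for all $t\ge t_1$.

*The payload survives.* Let $t_0\in(T_0,t_1)$ be the first time at which $u=\eta$. Before $t_0$, eq. (9) gives $F-Iu<0$ on every example, so the payload's loads do not change. By eq. (10), $t_1-t_0\le2\operatorname{artanh}(\eta)/\kappa$. At time $t_1$, the payload's efficiency at $\mathbf r^*$ is therefore at least $\lambda+6\gamma$. Its efficiency at $\mathbf r(t_1)$ is at least $\lambda+5\gamma$.

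*The payload takes over.* After $t_1$, the paths within the payload have the same masses and gates as in the payload alone, with output load $N$. They form a driven trajectory in their own right. By Lemma 2.4(2), its efficiency stays at least $\lambda+4\gamma$, so $\dot N\ge(\lambda+4\gamma)N$. Meanwhile $I+Z+Y$ is constant, and the second term of eq. (8) vanishes. The whole network thus has

$$c\ge(\lambda+4\gamma)\,\frac{N}{N+I+Z+Y}.$$

The loads at $t_1$ are within a factor $e^{BT_1}$ of their initial values. Hence this bound exceeds $\lambda+3\gamma$ at a time $T$ that can be chosen uniformly over all trajectories. □

To combine the lemmas, let $K$ be the compact set of signed balanced loads, with zeros allowed, on a branch of width $n$ and path norm one. Every branch has a *shape* in $K$, obtained by dividing its signed loads by its path norm. To a sum of branches we associate the measure on $K$ that weights each shape by the path norm of its branch.

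By the strong law of large numbers, the measures of our initializations almost surely converge weakly to a deterministic finite measure $\nu$. Shapes without zeros are dense in $K$, and each arises from weights near which the Gaussian density is positive. So $\nu$ has full support.

**Proposition 2.8 (Escape).** *For every $\varepsilon>0$, there are a time $\bar T$ and a weak neighborhood of $\nu$ such that every solution whose initial measure lies in this neighborhood has $\mathcal L(\bar T)\le\mathcal L^*(n-3)+\varepsilon$.*

*Proof.* Otherwise there are solutions, indexed by $j$, with initial measures $\nu_j\to\nu$ and with $\mathcal L^j(j)>\mathcal L^*(n-3)+\varepsilon$. Their initial losses have a common bound $\Lambda$. Thus $\mathcal R^j\le\Lambda/\lambda$, and $\|\mathbf r^j\|_1\le B$ for some $B$. By Lemma 2.4, the functions $\mathbf f^j,\mathbf r^j,\mathcal R^j,\mathcal L^j$ are uniformly Lipschitz. Pass to locally uniform limits $\mathbf f,\mathbf r,\mathcal R,\mathcal L$. Then $\mathcal L(t)$ decreases to some $\mathcal L_\infty\ge\mathcal L^*(n-3)+\varepsilon$.

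By Lemmas 2.4(3) and 2.5(1), $\mathbf f$ has finite total variation. So $\mathbf f$, $\mathbf r$ and $\mathcal R=(\mathcal L-\mathcal E(\mathbf f))/\lambda$ have limits $\mathbf f^*,\mathbf r^*,\mathcal R^*$. The identity $\dot{\mathcal R}=\langle\mathbf r,\mathbf f\rangle-\lambda\mathcal R$ passes to the limit in integrated form. Since $\mathcal R$ is bounded, it follows that $\langle\mathbf r^*,\mathbf f^*\rangle=\lambda\mathcal R^*$. By convexity, any network with outputs $\mathbf f'$ and path norm $\mathcal R'$ satisfies

$$\mathcal E(\mathbf f')+\lambda\mathcal R'\ \ge\ \mathcal L_\infty+\lambda\mathcal R'-\langle\mathbf r^*,\mathbf f'\rangle .$$

Some sum of networks of width at most $n-3$ has loss below $\mathcal L_\infty$, and therefore has $\langle\mathbf r^*,\mathbf f'\rangle>\lambda\mathcal R'$. Both sides are sums over the units of the last hidden layer. One of these units, together with its ancestors, is thus a payload with efficiency $\lambda+7\gamma$ at $\mathbf r^*$, for some $\gamma>0$.

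Choose $T_0$ so that $\mathcal L(T_0)-\mathcal L_\infty$ is small. By Lemmas 2.4(3) and 2.5(1), we can ensure that for each fixed $T'>T_0$,

$$\int_{T_0}^{T'}\|\dot{\mathbf r}^j\|_1\,dt\le\gamma\qquad\text{for all sufficiently large }j. \tag{11}$$

In particular, $\mathbf r$ has variation at most $\gamma$ on $[T_0,\infty)$.

Lemma 2.7 now supplies a shape in $K$ and a time $T\geq T_0$. This shape has an open neighborhood $O$ such that, for large $j$, every branch that starts in $O$ and is driven by $\mathbf r^j$ has $c(T)\ge\lambda+2\gamma$. If it did not, Lemma 2.6 would produce a trajectory contradicting Lemma 2.7.

For large $j$, the branches that start in $O$ have total initial path norm at least $\nu(O)/2>0$. By eq. (11) and Lemma 2.4(2), their efficiencies stay at least $\lambda+\gamma$ on $[T,T']$. Lemma 2.4(1) then gives

$$\frac\Lambda\lambda\ \ge\ \mathcal R^j(T')\ \ge\ \frac{\nu(O)}2\,e^{-(B+\lambda)T}\,e^{\gamma(T'-T)}.$$

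Neither $O$ nor $T$ depends on $T'$. Taking $T'$ large, and then $j$ large, gives a contradiction. □

*Proof of Theorem 2.3.* Put $\ell_0=\mathcal L^*(n-3)$. Choose $\Lambda>\ell_0$ that bounds the initial loss on a weak neighborhood of $\nu$. Take $\varepsilon$ and $\theta$ from Lemma 2.5(2), and then $\bar T$ from Proposition 2.8. Almost surely, for all large $M$, every solution has $\mathcal L(\bar T)\le\ell_0+\varepsilon$.

From then on, $\dot{\mathcal L}\le-\theta(\mathcal L-\ell_0)^2$ as long as $\mathcal L>\ell_0$. Hence $\mathcal L(t)-\ell_0\le1/(\theta(t-\bar T))$ for $t>\bar T$, and eq. (5) holds with $C=\max(2/\theta,\,2\bar T\Lambda)$.

The vector $(\sqrt{\mu_\pi})_\pi$ moves at Euclidean speed $\sqrt{\mathcal G}/2$. By Lemma 2.5(1) it converges, and so do the loads. The last assertion follows from continuity of $\mathcal L$ and Proposition 2.2. □

## 3 Depth, connectivity, and step size

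We now examine three features of the setting. Section 3.1 shows that the condition $D\ge2$ cannot be dropped. Section 3.2 allows connections between branches and finite steps. Section 3.3 reviews further related work.

### 3.1 One hidden layer is not enough

The following example is modeled on the construction of Boursier & Flammarion (2025) for unregularized gradient flow.

**Theorem 3.1 (Failure without depth).** *Let $D=1$, $\mathbf x_k=(1,1,k/4)$ for $k=1,2,3$, $\mathbf y=(-2,-1,-2)$, $\mathcal E=\frac12\|\mathbf f-\mathbf y\|_2^2$, and $\lambda=1/100$. Fix $n$, and let $\alpha$ be sufficiently small. Almost surely, for all sufficiently large $M$, every solution has $\mathcal L(t)\ge0.33$ for all $t$. However, $\mathcal L^*(1)\le0.13$.*

*Proof.* Write $x$ for the third coordinate. The function $-\sigma(1)-4\sigma(x-\frac12)-4\sigma(\frac12-x)$ interpolates the data with path norm $13$, which proves the last claim.

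When $D=1$, paths correspond to first-layer edges, and $\dot\mu_\pi=\mu_\pi(a_\pi-\lambda)$. Call a unit *negative* or *positive* according to its output weight, and *live* if it is initially active on some example. Almost surely no initial preactivation is zero, so the other units stay inactive forever.

On $[0,5]$ we have $\mathcal R=O(\alpha)$, so every $r_k\le-\frac12$ if $\alpha$ is small. In a live negative unit, paths with a positive first weight then have $a_\pi\ge\frac18$, and the others have $a_\pi\le-\frac18$. By time $5$, the ratio of positive to negative contributions to its preactivation has grown by at least $e^{5/4}>3$. This ratio varies across examples by a factor of at most three. So at time $5$, every live negative unit is strictly active on all three examples.

Let $P$ be the total mass of the paths that run from a constant input, through a positive weight, into a live negative unit. Let $Q=\mathcal R-P$. At time $5$ we have $Q=O(\alpha)$. By the law of large numbers, $P$ is at least a constant times $\alpha$.

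Consider the maximal interval starting at time $5$ on which $Q<\lambda/100$ and all live negative units are strictly active on every example. There,

$$\mathbf r=\mathbf v-\tfrac U3\mathbf 1+\boldsymbol\epsilon,\qquad\mathbf v=\tfrac13(-1,2,-1),\quad U=5-3P,\quad\|\boldsymbol\epsilon\|_\infty\le Q.$$

Put $U_1=-\sum_kr_k$ and $U_2=-\sum_kr_kk/4$. Then $|U_1-U|\le3Q$ and $|U_2-U/2|\le\frac32Q$. Since $\dot P=(U_1-\lambda)P$, the quantity $U$ never falls below $0.97\lambda$. Hence $P<2$ and $U_1,U_2>0$.

In a live negative unit, a path has $a_\pi=\pm U_1$ or $\pm U_2$, with the sign of its first weight. The ratios above therefore do not decrease, and these units stay strictly active.

Next we bound $Q$. Paths counted in $Q$ that pass through negative units grow at rate at most $U_2-\lambda\le(U_1-\lambda)/2$. A positive unit has activations $\mathbf h\in[0,1]^3$ that are convex in $x$, so $\langle\mathbf v,\mathbf h\rangle\le0$. Its total mass grows at rate $\langle\mathbf r,\mathbf h\rangle-\lambda\le3Q-\lambda\le(U_1-\lambda)/2$. It follows that $\dot Q/Q\le\dot P/(2P)$, and so

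$$Q(t)\le Q(5)\sqrt{P(t)/P(5)}=O(\sqrt\alpha).$$

For small $\alpha$, the maximal interval is therefore $[5,\infty)$. Since $\mathbf v\perp\mathbf 1$, we have $\mathcal L\ge\frac12(\|\mathbf v\|_2-\sqrt3\,Q)^2\ge0.33$ there. By descent, the same bound holds at earlier times. □

Adding a second hidden layer gives these data a network with the same outputs and path norm $13$. By Theorem 2.3, the flow then reaches a loss of at most $0.13$ with branches of width four, for every $\alpha$ and large $M$. Here depth helps optimization on a problem for which one hidden layer is already expressive enough.

### 3.2 Full connectivity and finite steps

The branches need only be weakly coupled at the start. They may become strongly coupled during training.

**Corollary 3.2 (Fully connected networks).** *Let $n\ge(m+1)^{D-1}+3$, and take an initialization for which Theorem 2.3 holds. Add all missing edges between consecutive hidden layers, with arbitrary nonzero weights of sufficiently small magnitude. Then every solution on the resulting fully connected network converges to a global minimizer.*

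*Proof.* Apply Lemma 2.5(2) with branches of width $Mn$ and with $\ell_0=\mathcal L^*$, obtaining some $\varepsilon>0$. By Theorem 2.3, there is a time at which all solutions without the added edges have loss at most $\mathcal L^*+\varepsilon/2$.

As the added weights tend to zero, the residuals of the perturbed solutions remain uniformly Lipschitz. By Lemma 2.6, any sequence of these solutions has a subsequence converging to a solution without the added edges. So for small enough added weights, the loss at that time is at most $\mathcal L^*+\varepsilon$. Conclude as in the proof of Theorem 2.3. □

The flow also has a simple discretization. Compute the gradient by backpropagation, update

$$V_e\leftarrow(1-\eta\lambda)V_e-\eta\,W_e\frac{\partial\mathcal E}{\partial W_e}, \tag{12}$$

and recover the weights from eq. (3). The increment is a linear combination of paths, so the loads remain exactly balanced.

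**Corollary 3.3 (Finite steps).** *Take an initialization for which Theorem 2.3 holds, and let $\varepsilon>0$. For all sufficiently small $\eta$, after $\lceil2C/(\varepsilon\eta)\rceil$ steps of eq. (12), the loss is at most $\mathcal L^*(n-3)+\varepsilon$.*

*Proof.* Each step replaces $\mathcal R$ by $(1-\eta\lambda)\mathcal R+\eta\langle\mathbf r,\mathbf f\rangle$, and convexity gives $\langle\mathbf r,\mathbf f\rangle\le\mathcal E(\mathbf 0)$. By induction, for small $\eta$, the path norm and residual stay bounded and each step multiplies each load by $1+O(\eta)$. The interpolated iterates are therefore uniformly Lipschitz and bounded away from zero on bounded intervals. The argument of Lemma 2.6 shows that every limit as $\eta\to0$ is a solution. Apply eq. (5) at $t=2C/\varepsilon$. □

### 3.3 Other related work

Neyshabur et al. (2015b) showed that the path norm defines a convex class of functions and that its optimal networks can be taken to be trees. Proposition 2.2 is a standard consequence of this view; see also the representer theorem of Nakhleh & Nowak (2026). The optimality certificate in Proposition 2.8 goes back to Haeffele & Vidal (2017), who studied parallel subnetworks with regularizers of matching degree. Ergen & Pilanci (2023) gave convex formulations of path-regularized parallel ReLU networks. These works describe the landscape, whereas our results concern the trajectory of a local method.

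Equation (4) is related to exponentiated gradient descent (Kivinen & Warmuth, 1997) and shares the rescaling invariance of Path-SGD (Neyshabur et al., 2015a). Jacobs & Montúfar (2026) use balance equations to study the implicit bias of mirror flows in homogeneous networks.

Lemma 2.1 is a special case of the calculus of Bolte & Pauwels (2021). The curve-selection argument in Lemma 2.5 follows Kurdyka (1998), whose inequality was extended to nonsmooth functions by Bolte et al. (2007). The reduction to $m+2$ branches is what makes it uniform in the size of the network.

## 4 Discussion

We have shown that one pairing of flow and regularizer solves the regularized learning problem exactly in large deep ReLU networks. The proof uses three properties of this pairing. The cost and benefit of a subnetwork scale alike at every depth. The efficiency of a branch cannot fall while the residual is fixed. Finally, small weights stay small over bounded times, so that dormant subnetworks can exist inside fully connected branches.

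The result has clear limits. The constant $C$ and the required number of branches depend on the data, and our compactness argument does not estimate them. Hardness results for networks of bounded path norm (Neyshabur et al., 2015b) make polynomial bounds unlikely in general. The initialization must also be close to block diagonal, and we do not know whether the theorem holds for a single wide network with identically distributed weights. Nor does the theorem apply to ordinary gradient flow with weight decay, for which the first and third properties fail.

The main open case is $\lambda=0$. There one would like to know whether the flow, trained with an exponential error, attains the largest margin in the path norm. The delayed-release construction does not depend on weight decay. What is missing is a counterpart of Lemma 2.5 that controls the residual as the path norm diverges.
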